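\documentclass[12pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lm}{\lambda_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}

\title{Moment Thresholds for the Largest Eigenvalue and the Diagonal of Laplacian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $n\times n$ Laplacian random matrix $L$ built from i.i.d.\ centered entries with a fixed non-degenerate law, we determine which moments are needed for the inequality $\lm(L)\le K\max_iL_{ii}$. Four moments give it with high probability for every $K>1$, as was essentially known. We prove that two moments give it for every $K>2$, and that a moment of order $4/3$ gives it with asymptotic failure probability $O(K^{-2})$. Three examples show that the exponents $4$, $2$ and $4/3$, the constant $2$ and the rate $K^{-2}$ are all optimal. The upper bounds rest on a dimension-free estimate for arbitrary independent centered entries: the expected excess of $\lm(L)$ over the sum of the two largest diagonal entries is at most a universal constant times $\max_i\E|L_{ii}|$.
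\end{abstract}

\section{Introduction}

Semidefinite relaxations for $\mathbb Z_2$ synchronization and community detection are exact when the largest eigenvalue of a random Laplacian matrix stays below a given level \cite{Ban}. Their analysis becomes a scalar problem once this eigenvalue can be replaced by the largest diagonal entry. We determine how far this replacement can be pushed when the entries have few moments.

Let $X=(X_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal, $n\ge2$. Its \textit{Laplacian matrix} is $L=L_X=D_X-X$, where $D_X$ is the diagonal matrix of row sums. Thus
\begin{equation}\label{form}
v^{t}Lv=\sum_{i<j}X_{ij}(v_i-v_j)^2 .
\end{equation}
Write $M=\max_iL_{ii}$, and let $\Sigma(L)\le2M$ be the sum of the two largest diagonal entries. We always have $\lm(L)\ge\max(M,0)$. Arenas-Velilla and P\'erez-Abreu \cite{AP} proved a converse,
\begin{equation}\label{comp}
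\lm(L)\le KM\qquad\text{with high probability},
\end{equation}
for Wigner matrices with more than six moments, under the hypothesis that $M$ is at least of order $\sqrt{n\log n}$. They verified this hypothesis for Gaussian entries and noted that their constant might not be sharp.

Our main result, Theorems \ref{positive} and \ref{examples}, identifies the limits of \eqref{comp}. Let the entries above the diagonal be i.i.d.\ copies of a centered non-degenerate variable $\xi$ that does not depend on $n$. If we know only that $\E|\xi|^p<\infty$, the best possible statement is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
$p\ge4$ & \eqref{comp} holds for every $K>1$.\\
$2\le p<4$ & \eqref{comp} holds for every $K>2$, and can fail for every $K<2$.\\
$4/3\le p<2$ & \eqref{comp} can fail for every $K$. The worst value of\\
 & $\limsup_n\PP(\lm(L)>KM)$ is of exact order $K^{-2}$.\\
$1\le p<4/3$ & The whole diagonal can be negative with probability\\
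 & tending to one along a subsequence.\\
\hline
\end{tabular}
\end{center}
The first line is essentially known. We also show that the growth hypothesis of \cite{AP} holds automatically for $p\ge4/3$, which by the last line is the exact range.

The upper bounds come from an inequality that needs neither identical distributions nor variances. For arbitrary independent centered entries, Theorem \ref{general} gives
\begin{equation}\label{intro}
\E\big(\lm(L)-\Sigma(L)\big)_+\le C\max_i\E|L_{ii}|,
\end{equation}
with a universal constant $C$. For nonnegative entries, $\lm(L)\le\Sigma(L)$ is a form of the bound of Anderson and Morley \cite{AM}. For signed entries there is no deterministic bound of this kind, since the diagonal can vanish while $L$ does not. By \eqref{intro}, independence restores the bound up to the typical size of a single diagonal entry.

Section 2 summarizes earlier results and the tools we use. Section 3 gives lower bounds for the largest diagonal entry, and the exponent $4/3$ appears there. Section 4 proves \eqref{intro}. Section 5 proves the table and constructs the examples.

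\section{On known bounds for the largest eigenvalue}

Throughout, the entries $X_{ij}$, $i<j$, are independent. An event holds \textit{with high probability} (w.h.p.) if its probability tends to one. The letters $C,c$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\preceq$ for the semidefinite order.

\subsection{Earlier comparisons}

For i.i.d.\ centered entries with unit variance and a finite fourth moment, Bryc, Dembo and Jiang \cite{BDJ} proved that $\|L\|/\sqrt{2n\log n}\to1$. Ding and Jiang \cite{DJ} proved the same limit for $\lm(L)$ when the entries are not identically distributed but have more than six uniformly bounded moments. Their result underlies the following one.

\begin{teo}[{\cite[Theorem 3]{AP}}]\label{teoAP}
Let $X$ be a Wigner matrix whose entries have mean zero, variance $\sigma^2$ and a finite moment of some order $p>6$. Suppose that for some $\kappa>0$
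\begin{equation}\label{hyp}
\sigma\sqrt{(n-1)\log n}\le\kappa M\qquad\text{w.h.p.}
\end{equation}
Then for every $\epsilon>0$, $\lm(L)\le\kappa\sqrt{2+\epsilon}\,\big(1+(n-1)^{-1/2}\big)M$ w.h.p.
\end{teo}

Bandeira \cite{Ban} obtained the factor $1+O(1/\sqrt{\log n})$ for bounded centered entries, provided the row variances are comparable and at least of order $\log n$ times the squared bound. Campbell, Luh and O'Rourke \cite{CLO1} corrected the centering in the Gumbel theorem of \cite{AP}, which we do not use, and extended the Gumbel law to sub-Gaussian entries \cite{CLO2}. For heavy-tailed entries the global spectrum is studied in \cite{CO}.

There is a parallel theory for $\|X\|$. Seginer \cite{Seg} showed that for i.i.d.\ centered entries its expectation is comparable to that of the largest Euclidean row norm, and that this fails for general independent entries. For entries with regularly growing moments, two-sided estimates are given in \cite{TS}. These results involve unspecified multiplicative constants, so they do not give the constant $2$.

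\subsection{Tools}

The only deep result we need is due to Lata\l a, van Handel and Youssef.

\begin{teo}[{\cite[Corollary 1.4]{LHY}}]\label{teoLHY}
If $G$ is a symmetric matrix with independent centered Gaussian entries on and above the diagonal, of arbitrary variances, then $\E\|G\|\le C\,\E\max_i(\sum_jG_{ij}^2)^{1/2}$.
\end{teo}

We also use two results found in \cite{BLM}. Harris's inequality says that nondecreasing functions of independent variables are positively correlated. Talagrand's inequality says that a convex $1$-Lipschitz function $f$ of independent variables in $[-1,1]$ satisfies $\PP(f>\E f+s)\le e^{-cs^2}$. Classical facts on sums of independent variables are in \cite{Pet}.

\section{Lower bounds for the largest diagonal entry}

Two rows of $X$ share only one entry, so a first moment suffices to produce large diagonal entries.

\begin{lem}\label{count}
For each $i$ let $A_i$ be an event that depends only on row $i$ of $X$, and let $\nu$ be the number of these events that occur. Then $\PP(\nu\le1)\le8/\E\nu$.
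\end{lem}

\begin{proof}
Put $f_{ij}=\PP(A_i\mid X_{ij})-\PP(A_i)$. Rows $i$ and $j$ are independent given $X_{ij}$, so the covariance of $1_{A_i}$ and $1_{A_j}$ is $\E f_{ij}f_{ji}\le(\E f_{ij}^2+\E f_{ji}^2)/2$. Bessel's inequality gives $\sum_{j\ne i}\E f_{ij}^2\le\PP(A_i)$. Hence $\Var\nu\le2\E\nu$. If $\E\nu\ge2$ we apply Chebyshev's inequality, and otherwise the claim is trivial.
\end{proof}

\begin{prop}\label{diagonal}
Let the entries be i.i.d.\ copies of a centered non-degenerate $\xi$ with $\E|\xi|^{4/3}<\infty$, and put $\delta_n=\E|L_{11}|$. There is $c_\xi>0$ such that w.h.p.
\[
M\ge\delta_n/4\qquad\text{and}\qquad M\ge c_\xi\sqrt{n\log n}.
\]
\end{prop}

\begin{proof}
Write $S=L_{11}$. By Lemma \ref{count}, $M\ge x_n$ w.h.p.\ whenever $n\PP(S\ge x_n)\to\infty$.

Conditioning on the events $\{X_{1j}>0\}$, Jensen's inequality and the central limit theorem give $\liminf\delta_n/\sqrt n>0$. Also $\|S\|_{4/3}=o(n^{3/4})$. To see this, write $\xi$ as a bounded centered variable plus a centered one of small $L^{4/3}$ norm. Then apply to the latter the von Bahr--Esseen inequality $\E|\sum Y_j|^{4/3}\le2\sum\E|Y_j|^{4/3}$. By H\"older's inequality,
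\[
\delta_n/2=\E S_+\le\delta_n/4+\|S\|_{4/3}\,\PP(S>\delta_n/4)^{1/4}.
\]
Therefore $n\PP(S>\delta_n/4)\ge n(\delta_n/4)^4/\|S\|_{4/3}^4\to\infty$, which proves the first bound.

Let $\phi(x)=\max(-1,\min(x,1))$, let $U=\sum_{j\ge2}(\phi(X_{1j})-\E\phi(\xi))$, and let $V=S-U$. Both $U$ and $V$ are nondecreasing functions of the entries, and $\phi(\xi)$ is non-degenerate. By Cram\'er's theorem on moderate deviations, there is $b>0$ such that $x=b\sqrt{n\log n}$ satisfies $\PP(U\ge2x)\ge n^{-1/2}$ for large $n$.

If $\delta_n\le x/4$, then $\E|V|\le\delta_n+\sqrt n\le x/2$ for large $n$, so $\PP(V\ge-x)\ge1/2$. Harris's inequality then gives $\PP(S\ge x)\ge n^{-1/2}/2$. If $\delta_n>x/4$, then $\PP(S\ge x/16)\ge\PP(S>\delta_n/4)$. Combining the two cases, $n\PP(S\ge x/16)\to\infty$.
\end{proof}

For general entries we need to know that Chernoff's bound is sharp up to a bounded shift. We use Cram\'er's change of measure.

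\begin{lem}\label{reverse}
Let $S=\sum_jZ_j$ be a finite sum of independent centered variables with $|Z_j|\le1$ and $\Var S\le1$. Put $\Psi(a)=\inf_{\theta\ge1}\E e^{\theta(S-a)}$. Then $\E e^{\pm S}\le e$, and
\[
\PP(S\ge a-25)\ge\Psi(a)/3\qquad\text{for all }a\ge0.
\]
\end{lem}

\begin{proof}
The first claim follows from $e^x\le1+x+x^2$ on $[-1,1]$. If $a\le15$, then $\Psi(a)\le e$, while $\PP(S\ge-10)\ge0.99>e/3$. If $a>\esssup S$, then $\Psi(a)=0$.

In the remaining case $2<a-13<\esssup S$. Let $\Lambda(\theta)=\log\E e^{\theta S}$. Since $\Lambda'(1)\le\sum_j\E Z_j(e^{Z_j}-1)\le e-1$, there is $\theta>1$ with $\Lambda'(\theta)=a-13$. Under the measure $d\PP_\theta=e^{\theta S-\Lambda(\theta)}d\PP$, the summands are independent and lie within $2$ of their means. The sum $S$ has mean $a-13$ and variance $v^2\le e^\theta$.

Let $A=\{a-25\le S\le a-1\}$. If $v\le6$, Chebyshev's inequality gives $\PP_\theta(A)\ge3/4$. If $v>6$, the Berry--Esseen theorem with constant $1$ gives
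\[
\PP_\theta(A)\ge\PP(|g|\le12/v)-4/v\ge1/v .
\]
Here $g$ is standard Gaussian, and we used $\PP(|g|\le x)\ge0.47x$ on $[0,2]$. In both cases $\PP_\theta(A)\ge e^{-\theta}$. Hence $\PP(A)\ge e^{\Lambda(\theta)-\theta(a-1)}e^{-\theta}\ge\Psi(a)$.
\end{proof}

\section{Non-asymptotic estimates for the largest eigenvalue}

\begin{teo}\label{general}
Let $n\ge2$ and let the entries $X_{ij}$, $i<j$, be independent and integrable with mean zero. Then for every $q\ge1$,
\[
\big\|\big(\lm(L)-\Sigma(L)\big)_+\big\|_q\le Cq\max_i\|L_{ii}\|_q .
\]
\end{teo}

We first treat bounded entries. Each entry is split into a small part, controlled in operator norm, and a remainder, controlled by row sums. Splittings of this type are familiar for sparse random graphs \cite{LLV}. The point here is to split so that no constant is lost.

\subsection{Splitting the entries}

\begin{lem}\label{split}
Let $Z$ be centered with $|Z|\le1$, and let $\theta_0\ge1$. On an extension of the probability space there is a centered variable $V$ with $|V|\le\min(|Z|,4/\theta_0)$ such that $T=(Z+|Z-V|)/2$ satisfies
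\[
\E e^{(\theta+1)T}\le\E e^{\theta Z}\qquad\text{for all }\theta\ge\theta_0 .
\]
\end{lem}

\begin{proof}
Every centered law is a mixture of centered laws on at most two points \cite[Lemma 14.4]{Kal}. We condition on the component. If it is the point mass at zero, take $V=0$. Otherwise $Z$ equals $\alpha$ with probability $\beta/(\alpha+\beta)$ and $-\beta$ with probability $\alpha/(\alpha+\beta)$, where $\alpha,\beta\in(0,1]$. Put
\[
V=\gamma Z,\qquad\gamma=\min\Big(1,\frac4{\theta_0\max(\alpha,\beta)}\Big).
\]
If $\gamma=1$, then $T=Z/2$. The claim follows because $s\mapsto\E e^{sZ}$ is nondecreasing for $s\ge0$.

Let $\gamma<1$. Then $\gamma\theta\max(\alpha,\beta)\ge4$, and in particular $\gamma\theta\ge4$. When $Z=-\beta$ we have $T\le0$. When $Z=\alpha$ we have
\[
(\theta+1)T=(\theta+1)(1-\gamma/2)\alpha\le\theta\alpha(1-\gamma/4).
\]
By convexity of the exponential,
\begin{align*}
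(\alpha+\beta)\big(\E e^{\theta Z}-\E e^{(\theta+1)T}\big)
&\ge\beta\big(e^{\theta\alpha}-e^{\theta\alpha(1-\gamma/4)}\big)-\alpha(1-e^{-\theta\beta})\\
&\ge\tfrac14\alpha\beta\gamma\theta\,e^{\theta\alpha/2}-\alpha\min(1,\theta\beta).
\end{align*}
If $\beta\ge\alpha$, the first term is at least $\alpha$. If $\alpha\ge\beta$, it is at least $\beta e^{\theta\alpha/2}\ge\alpha\theta\beta$. In both cases the difference is nonnegative.
\end{proof}

The next lemma controls the small parts. It requires only the \emph{minimum} of $h_i$ and $h_j$, which lets us treat rows on very different scales together.

\begin{lem}\label{noise}
Let $h_i\ge1$ with $\sum_ie^{-h_i}\le1$. Let $W$ be symmetric with zero diagonal and independent centered entries above it. Suppose that $\sum_j\E W_{ij}^2\le1$ for all $i$ and that $W_{ij}^2\le1/\min(h_i,h_j)$. Then $\PP(\|W\|>s)\le Ce^{-cs^2}$ for all $s\ge0$.
\end{lem}

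\begin{proof}
Since $|W_{ij}|\le1$, by Talagrand's inequality it suffices to prove $\E\|W\|\le C$. Let $g_{ij}=g_{ji}$ be independent standard Gaussian variables, independent of $W$, and put $Y_i=\sum_jW_{ij}^2g_{ij}^2$. Gaussian symmetrization, followed by Theorem \ref{teoLHY} conditionally on $W$, gives
\[
\E\|W\|\le C\,\E\|(W_{ij}g_{ij})\|\le C\,\E\max_iY_i^{1/2}.
\]

Fix $i$. For an edge $e=\{i,j\}$ write $h_e=\min(h_i,h_j)$ and $\zeta_e=W_e^2g_e^2$. List the edges at $i$ as $e_1,e_2,\dots$ with $h_{e_1}\ge h_{e_2}\ge\cdots$. Then
\[
(Y_i-6)_+\le\sum_k\zeta_{e_k}1\{\zeta_{e_1}+\dots+\zeta_{e_k}>6\}.
\]
Put $b=h_{e_k}/4$. For $l\le k$ we have $bW_{e_l}^2\le1/4$, so integrating the Gaussian variables gives
\[
\E e^{b\zeta_{e_l}}\le1+2b\,\E W_{e_l}^2,\qquad\E\zeta_{e_k}e^{b\zeta_{e_k}}\le3\,\E W_{e_k}^2 .
\]
The $k$th term therefore has expectation at most $3e^{2b-6b}\E W_{e_k}^2=3e^{-h_{e_k}}\E W_{e_k}^2$. Summing over $k$ and $i$,
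\[
\E\max_iY_i\le6+3\sum_{i,j}(e^{-h_i}+e^{-h_j})\E W_{ij}^2\le12 .\qedhere
\]
\end{proof}

\subsection{Bounded entries}

\begin{con*}
\end{con*}
Call a symmetric matrix $Z$ \textit{normalized} if it has zero diagonal, independent centered entries above the diagonal, $|Z_{ij}|\le1$, and $\sum_j\E Z_{ij}^2\le1$ for all $i$. Write $S_i=\sum_jZ_{ij}$.

\begin{prop}\label{chernoff}
Let $Z$ be normalized. Let $a_i\in\mathbb R$ and $\theta_i\ge1$ satisfy $\sum_i\E e^{\theta_i(S_i-a_i)}\le e^{-1}$. Then for $u\ge1$, with probability at least $1-Ce^{-cu}$,
\[
L_Z\preceq\diag(2a_i+3u).
\]
\end{prop}

\begin{proof}
Define $h_i$ by $e^{-h_i}=\E e^{\theta_i(S_i-a_i)}$. By Jensen's inequality, $\theta_ia_i\ge h_i\ge1$. Put $d_i=a_i/(\theta_i+1)>0$.

Apply Lemma \ref{split} independently to each $Z_{ij}$ with $\theta_0=\min(\theta_i,\theta_j)$. This gives symmetric matrices $V$ and $T$. Put $T_i=\sum_jT_{ij}$. Using $2|v_iv_j|\le v_i^2+v_j^2$,
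\begin{equation}\label{gersh}
L_Z+V=D_Z-(Z-V)\preceq\diag\Big(S_i+\sum_j|Z_{ij}-V_{ij}|\Big)=\diag(2T_i).
\end{equation}
Since $(\theta_i+1)(a_i-d_i)=\theta_ia_i$, Lemma \ref{split} and Markov's inequality give
\[
\PP(T_i>a_i-d_i+u)\le e^{-h_i-2u}.
\]
So $T_i\le a_i-d_i+u$ for all $i$, with probability at least $1-e^{-2u}$.

The gain $d_i$ pays for $V$. Let $R=\diag(d_i+u)$ and $W=\frac{\sqrt u}6R^{-1/2}VR^{-1/2}$. Then $\sum_j\E W_{ij}^2\le1/(36u)$. If $\theta_i\le\theta_j$, then
\[
W_{ij}^2\le\frac u{36}\cdot\frac{16}{\theta_i^2}\cdot\frac1{d_iu}
=\frac{4(\theta_i+1)}{9\theta_i^2a_i}\le\frac1{\theta_ia_i}\le\frac1{\min(h_i,h_j)} .
\]
By Lemma \ref{noise}, $\|W\|\le\sqrt u/6$ with probability at least $1-Ce^{-cu}$, and in that case $-V\preceq R$. Inserting both bounds in \eqref{gersh} gives $L_Z\preceq\diag(2a_i-d_i+3u)$.
\end{proof}

\begin{prop}\label{bounded}
Let $Z$ be normalized, and let $Y$ be a deterministic symmetric matrix with zero diagonal and nonnegative entries. Then $L=L_{Y+Z}$ satisfies
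\[
\PP\big(\lm(L)>\Sigma(L)+u\big)\le Ce^{-cu}\qquad\text{for all }u\ge0 .
\]
\end{prop}

\begin{proof}
Put $\mu_i=\sum_jY_{ij}$, and relabel so that $\mu_1=\max_i\mu_i$. Replacing the first row and column of $Z$ by zeros changes $L$ in norm by at most $1+|S_1|+(\sum_jZ_{1j}^2)^{1/2}$. This quantity has an exponential tail, because $\E e^{\pm S_1}\le e$ and $\E\exp(\sum_jZ_{1j}^2)\le e^2$. So we may assume that the first row of $Z$ vanishes, and then $L_{11}=\mu_1$.

Let $\Psi_i$ be the function of Lemma \ref{reverse} for $S_i$, and put $F(t)=\sum_{i\ge2}\Psi_i(t-\mu_i)$. We have $F(t-u)\ge e^uF(t)$ for $u\ge0$. Also $F(t)\to0$ as $t\to\infty$, and $F(t)\ge1$ if $t\le\mu_i$ for some $i\ge2$. Hence there is $t$ with
\[
F(t)<e^{-1}\le F(t-1),
\]
and $t>\mu_i\ge0$ for all $i\ge2$. We compare both $\lm(L)$ and $\Sigma(L)$ with $\tau=t+\max(t,\mu_1)$. Fix $u\ge1$.

\textit{The eigenvalue.} Since $F(t)<e^{-1}$, Proposition \ref{chernoff} applies to the indices $i\ge2$ with $a_i=t-\mu_i$ and suitable $\theta_i$. Let $s=\max(1,\mu_1/t)$. In \eqref{form} for $Y$, use
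\[
(v_1-v_j)^2\le(1+1/s)v_1^2+(1+s)v_j^2
\]
on the edges at vertex $1$, and $(v_i-v_j)^2\le2v_i^2+2v_j^2$ on the others. With probability at least $1-Ce^{-cu}$ we obtain, for every unit vector $v$,
\[
v^tLv\le(1+1/s)\mu_1v_1^2+\sum_{j\ge2}\big(2t+(s-1)Y_{1j}\big)v_j^2+3u .
\]
As $\mu_1\le st$ and $Y_{1j}\le\mu_j<t$, each coefficient is at most $(1+s)t=\tau$. Thus $\lm(L)\le\tau+3u$.

\textit{The diagonal.} Suppose first that $\mu_i\ge t-u$ for some $i\ge2$. Then $L_{11}\ge\max(t,\mu_1)-u$. Moreover $L_{ii}\ge t-2u$ with probability at least $1-e^{1-u}$, and then $\Sigma(L)\ge\tau-3u$.

Otherwise $t-u-\mu_i>0$ for all $i\ge2$. By Lemma \ref{reverse}, the expected number of $i\ge2$ with $L_{ii}\ge t-u-25$ is at least $F(t-u)/3\ge e^{u-2}/3$. By Lemma \ref{count}, there are at least two such indices with probability at least $1-24e^{2-u}$. Together with $L_{11}=\mu_1$, this gives $\Sigma(L)\ge\tau-2u-50$.
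\end{proof}

\subsection{General entries}

Large positive entries will go into the matrix $Y$. Large negative entries can only lower $\lm(L)$, and Harris's inequality shows that the top rows tend to avoid them.

\begin{proof}[Proof of Theorem \ref{general}]
Let $\delta=\max_i\E|L_{ii}|$, which we may assume positive, and put $\ell=16\delta$.

\textit{Step 1: truncated moments.} This is a form of Klass's estimate for the mean absolute value of a sum. Fix $i$ and let $Q=(\sum_jX_{ij}^2)^{1/2}$. Khintchine's inequality and symmetrization give $\E Q\le2\sqrt3\,\delta\le\ell/4$, so $\PP(Q\le\ell)\ge3/4$. Let $Q_j\le Q$ be the same expression without the $j$th term. It is independent of $X_{ij}$, and $Q\le Q_j+|X_{ij}|$. With the convention $0/0=0$,
\[
\frac\ell4\ge\E Q=\sum_j\E\frac{X_{ij}^2}Q\ge\frac34\sum_j\E\frac{X_{ij}^2}{\ell+|X_{ij}|}.
\]
It follows that
\begin{equation}\label{trunc}
\sum_j\E\big[|X_{ij}|;\,|X_{ij}|>\ell\big]\le\frac{2\ell}3,\qquad
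\sum_j\E\min(X_{ij}^2,\ell^2)\le\frac{2\ell^2}3,\qquad
\PP(X_{ij}\le\ell)\ge\frac34 .
\end{equation}

\textit{Step 2: large positive entries.} Let $X'_{ij}=\max(X_{ij},-\ell)$ and $L'=L_{X'}$. By \eqref{form}, $L\preceq L'$. We claim that
\begin{equation}\label{key}
\PP\big(\lm(L)>\Sigma(L')+u\delta\big)\le Ce^{-cu}\qquad\text{for all }u\ge0 .
\end{equation}
By homogeneity take $\ell=1/2$. Let $m_{ij}=\E[X'_{ij}\mid X_{ij}\le\ell]$, and write $X'=Y+Z+\Delta$, where
\[
Y_{ij}=X_{ij}1\{X_{ij}>\ell\},\qquad
Z_{ij}=(X'_{ij}-m_{ij})1\{X_{ij}\le\ell\},\qquad
\Delta_{ij}=m_{ij}1\{X_{ij}\le\ell\}.
\]
Since $\E X_{ij}=0$, we have $|m_{ij}|\le\frac43\E[|X_{ij}|;|X_{ij}|>\ell]$. So \eqref{trunc} gives $\sum_j|m_{ij}|\le4/9$ and $\|L_\Delta\|\le1$. Conditionally on $Y$, the entries of $Z$ are independent, centered and bounded by $2\ell=1$. Their row variances are at most $\frac43\cdot\frac23\ell^2\le1$. Thus $Z$ is conditionally normalized, and Proposition \ref{bounded} gives \eqref{key}.

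\textit{Step 3: large negative entries.} Let $N_i=L'_{ii}-L_{ii}=\sum_j(-\ell-X_{ij})_+$. By \eqref{trunc},
\begin{equation}\label{meanN}
\E N_i\le2\ell/3\le11\delta .
\end{equation}
The summands are $1$-Lipschitz functions of the entries. Symmetrization with an independent copy and the contraction principle therefore give $\|N_i-\E N_i\|_q\le2\|L_{ii}\|_q$.

Let $I$ be the set of the two indices with the largest $L'_{ii}$, ties being resolved in favor of smaller indices. Then $\Sigma(L')-\Sigma(L)\le\sum_{i\in I}N_i$. Increasing $X_{ij}$ raises $L'_{ii}$ and $L'_{jj}$ by the same amount and leaves the rest of the diagonal unchanged. Hence $1\{i\in I\}$ is nondecreasing in the entries of row $i$, whereas $N_i$ is nonincreasing in them. Harris's inequality, applied conditionally on the other entries, gives
\[
\E\Big(\sum_{i\in I}N_i\Big)^q\le2^{q-1}\sum_i\E\big[N_i^q;\,i\in I\big]
\le2^{q-1}\sum_i\PP(i\in I)\,\E N_i^q\le2^q\max_i\E N_i^q .
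\]
By \eqref{key}, $\|(\lm(L)-\Sigma(L'))_+\|_q\le Cq\delta$. Since $\delta\le\max_i\|L_{ii}\|_q$, the theorem follows.
\end{proof}

\begin{cor}\label{cor}
Let the entries be independent and centered.
\begin{enumerate}
\item[(a)] $\E M_+\le\E\lm(L)\le C\,\E M_+$.
\item[(b)] If the entries have variances at most $\sigma^2$ and \eqref{hyp} holds for some $\kappa$, then $\lm(L)\le KM$ w.h.p.\ for every $K>2$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $q=1$ in Theorem \ref{general}. For (a), use $\E|L_{ii}|=2\E(L_{ii})_+\le2\E M_+$. For (b), use $\E|L_{ii}|\le\sigma\sqrt{n-1}$ and Markov's inequality.
\end{proof}

Part (b) removes from Theorem \ref{teoAP} all moments beyond the second, with a constant that does not depend on $\kappa$.

\begin{remark}
The proof of Theorem \ref{general} applies equally to $D_X+X$, with $(v_i+v_j)^2$ in \eqref{form}. Since $2X=(D_X+X)+L_{-X}$, applying both versions to $\pm X$ gives
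\[
\E\Big(\|X\|-\big(\max_iL_{ii}-\min_iL_{ii}\big)\Big)_+\le C\max_i\E|L_{ii}| .
\]
So for independent centered entries the norm of $X$ is at most the range of its row sums, up to the same error.
\end{remark}

\section{Moment thresholds for the largest eigenvalue}

In this section the entries are i.i.d.\ copies of a centered non-degenerate variable $\xi$ that does not depend on $n$.

\subsection{Upper bounds}

\begin{teo}\label{positive}
\leavevmode
\begin{enumerate}
\item[(a)] If $\E\xi^4<\infty$, then $\lm(L)/M\to1$ in probability.
\item[(b)] If $\E\xi^2<\infty$, then $\lm(L)\le KM$ w.h.p.\ for every $K>2$.
\item[(c)] If $\E|\xi|^{4/3}<\infty$, then $\limsup_n\PP(\lm(L)>KM)\le C/K^2$ for every $K\ge1$.
\end{enumerate}
\end{teo}

Part (a) is implicit in \cite{BDJ} and is included for comparison.

\begin{proof}
By Proposition \ref{diagonal}, $M\ge c_\xi\sqrt{n\log n}$ w.h.p. Part (a) follows from $M\le\lm(L)\le M+\|X\|$ and the Bai--Yin theorem \cite{BY}, by which $\|X\|/\sqrt n$ is bounded in probability under a finite fourth moment. Part (b) follows from Corollary \ref{cor}(b).

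For (c), keep the notation $\delta$, $X'$, $L'$, $N_i$ of Section 4.3. Let $H=\max_{i<j}X_{ij}$, which is positive w.h.p. Theorem \ref{general} alone would give the rate $1/K$. The square appears because a large entry must be cancelled in two rows.

\textit{Step 1.} We show that
\begin{equation}\label{HJ}
\max_iL'_{ii}\le2M+H+48\delta\qquad\text{w.h.p.}
\end{equation}
Let $S^*\ge0$ be the largest partial sum of the first row of $X'$, the empty sum included. Choose $x\ge0$ with
\[
\PP(S^*>x)\le n^{-3/4}\le\PP(S^*\ge x).
\]
Stop at the first partial sum that is at least $x$. The remaining terms dominate the corresponding terms of $X$, whose sum has mean absolute value at most $\delta$ by Jensen's inequality. So they add up to at least $-2\delta$ with probability at least $1/2$. This gives $\PP(L'_{11}\ge x-2\delta)\ge n^{-3/4}/2$.

By \eqref{meanN}, the increasing event $\{N_1\le22\delta\}$ has probability at least $1/2$. Harris's inequality gives $\PP(L_{11}\ge x-24\delta)\ge n^{-3/4}/4$. By Lemma \ref{count}, $M\ge x-24\delta$ w.h.p.

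Next we use Hoffmann-J\o rgensen's argument. Suppose that $L'_{11}>2x+\max_j(X_{1j})_+$. Then some partial sum exceeds $x$, and the terms after the first such partial sum add up to more than $x$. This has probability at most $\PP(S^*>x)^2\le n^{-3/2}$. A union bound over the rows gives $\max_iL'_{ii}\le2x+H$ w.h.p., and \eqref{HJ} follows.

\textit{Step 2.} We show that for $u\ge1$
\begin{equation}\label{tworows}
\PP(H>M+u\delta)\le(1+o(1))u^{-2}.
\end{equation}
Rank the entries, breaking ties by independent uniform labels. If $H>M+u\delta$, then for some pair $\{i,j\}$ three events occur:
\begin{itemize}
\item $X_{ij}$ ranks above all $X_{kl}$ with $k,l\notin\{i,j\}$;
\item $L_{ii}-X_{ij}<-u\delta$;
\item $L_{jj}-X_{ij}<-u\delta$.
\end{itemize}
These events depend on disjoint sets of entries. The first has probability $1/(\binom{n-2}2+1)$, and each of the others has probability at most $1/u$. Summing over the pairs proves \eqref{tworows}.

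\textit{Step 3.} Combine \eqref{key}, \eqref{HJ}, \eqref{tworows} and the bound $\delta\le4M$ of Proposition \ref{diagonal}. With probability at least $1-Cu^{-2}-o(1)$,
\[
\lm(L)\le2\max_iL'_{ii}+u\delta\le6M+(96+3u)\delta\le(390+12u)M .
\]
This proves (c).
\end{proof}

\subsection{Examples}

\begin{teo}\label{examples}
There are centered non-degenerate laws with the following properties.
\begin{enumerate}
\item[(a)] $\E|\xi|^p<\infty$ for all $1\le p<4$, and $\lm(L)/M\to2$ in probability along a subsequence.
\item[(b)] $\E|\xi|^p<\infty$ for all $1\le p<2$, and $\limsup_n\PP(\lm(L)>KM)\ge c/K^2$ for every $K\ge1$.
\item[(c)] $\E|\xi|^p<\infty$ for all $1\le p<4/3$, and $\PP(M<0)\to1$ along a subsequence.
\end{enumerate}
\end{teo}

We first design a law for each dimension. The laws are then superposed on widely separated scales, as in Doeblin's construction of universal laws. Put $s_n=\sqrt n\log n$.

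\begin{lem}\label{glue}
Let $p_0>1$. For each $k\ge1$ and all large $n$, let $\eta_{k,n}$ be a bounded, centered, non-degenerate variable. Suppose that $\|s_n\eta_{k,n}\|_p\to0$ as $n\to\infty$, for every $k$ and every $p\in[1,p_0)$.

Then there are integers $n_k\uparrow\infty$ and a centered non-degenerate $\xi$, with all moments of order $p\in[1,p_0)$ finite, for which the following holds. In dimension $n_k$, the Laplacian $L$ with entries distributed as $\xi$ can be coupled with the Laplacian $L^{(k)}$ with i.i.d.\ entries distributed as $\eta_{k,n_k}$ so that
\[
\|L/s_{n_k}-L^{(k)}\|\to0\qquad\text{in probability.}
\]
\end{lem}

\begin{proof}
Take $1\le p_k\uparrow p_0$ with $p_k<p_0$, and $n_0=1$. Choose $n_k>n_{k-1}$ recursively, so large that $\xi_k=s_{n_k}\eta_{k,n_k}$ satisfies
\[
\|\xi_k\|_{p_k}\le2^{-k}n_{k-1}^{-2}\qquad\text{and}\qquad\sum_{j<k}\|\xi_j\|_\infty\le(\log n_k)^{1/4}.
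\]
Let $\xi=\sum_k\xi_k$, with independent terms. The series converges in $L^p$ for every $p\in[1,p_0)$. The sum is centered, and $\E|\xi|\ge\E|\xi_1|>0$.

In dimension $n=n_k$, decompose every entry in this way. By \eqref{form}, the terms with $j>k$ contribute a Laplacian of expected norm at most $n^2\sum_{j>k}\E|\xi_j|\le1$. The terms with $j<k$ contribute a Laplacian with independent centered entries bounded by $b=(\log n)^{1/4}$. By the matrix Bernstein inequality \cite{Tro}, its norm is at most $Cb\sqrt{n\log n}$ w.h.p. Both contributions are $o(s_n)$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{examples}]
Both $\lm(L)$ and $M$ are $1$-Lipschitz in the operator norm, so by Lemma \ref{glue} it suffices to study the laws $\eta_{k,n}$. Below, $A$ and $B$ denote independent Bernoulli variables, and also the random graphs formed by their copies. Let $L_0=nI-\mathbf 1\mathbf 1^t$ be the Laplacian of the complete graph.

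(a) Here isolated large entries determine the spectrum, as for heavy-tailed Wigner matrices \cite{ABP}. Take $\eta_{k,n}=A-\pi$, where $\E A=\pi=n^{-2}\log n$. Then
\[
\|s_n\eta_{k,n}\|_p\le2s_n\pi^{1/p}=n^{1/2-2/p+o(1)},
\]
which tends to zero for $p<4$. The Laplacian is $L_A-\pi L_0$, and $\|\pi L_0\|\to0$. Since $n^2\pi\to\infty$ and $n^3\pi^2\to0$, the graph $A$ is a nonempty matching w.h.p. So the largest eigenvalue tends to $2$ and the largest diagonal entry tends to $1$.

(b) We hide one large positive entry from the diagonal by placing a negative entry in each of its two rows. Let $(\gamma_k)$ be a sequence in $\{1,1/2,1/3,\dots\}$ that takes every value infinitely often. With $\gamma=\gamma_k$, take
\[
\eta_{k,n}=(A-\E A)-(B-\E B),\qquad\E A=2/n^2,\quad\E B=\gamma/n .
\]
Then $\|s_n\eta_{k,n}\|_p\le Cs_nn^{-1/p}\to0$ for $p<2$. The Laplacian is
\[
L_A-L_B+(\gamma/n-2/n^2)L_0 ,
\]
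and for large $n$ the last term is positive semidefinite with diagonal entries at most $\gamma$.

Consider the event that $A$ has exactly one edge $\{i,j\}$, and that $B$ has two connected components $\{i,i'\}$ and $\{j,j'\}$ with $i,j,i',j'$ distinct. The first requirement has probability tending to $e^{-1}$. Given it, the second has probability
\[
(n-2)(n-3)(\gamma/n)^2(1-\gamma/n)^{4n-O(1)}\to\gamma^2e^{-4\gamma}.
\]
On this event $L_A-L_B$ has a nonpositive diagonal, so the largest diagonal entry of the Laplacian is at most $\gamma$. The unit vector $v=(e_i+e_{i'}-e_j-e_{j'})/2$ satisfies $v^tL_Av=1$ and $v^tL_Bv=0$. So the largest eigenvalue is at least $1$.

Given $K\ge1$, pass to the subsequence on which $\gamma_k=1/(\lfloor K\rfloor+1)$. Then $K\gamma<1$ and $\gamma\ge1/(2K)$. Hence
\[
\limsup_n\PP(\lm(L)>KM)\ge e^{-5}/(4K^2).
\]

(c) Here the mean is balanced by values too rare to appear in the matrix. Take $\eta_{k,n}=(A/\pi-1)/n$, where $\E A=\pi=1/(n^2\log n)$. Then
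\[
\|s_n\eta_{k,n}\|_p\le2s_n\pi^{1/p-1}/n=n^{3/2-2/p+o(1)},
\]
which tends to zero for $p<4/3$. The graph $A$ is empty w.h.p., and then every diagonal entry equals $-(n-1)/n$.
\end{proof}

\begin{remark}
The examples also bear on Theorem \ref{general}. For the $n$-dependent law in (a), the two largest diagonal entries tend to $1$, the largest eigenvalue tends to $2$, and $\E|L_{11}|\to0$. So $\Sigma(L)$ cannot be replaced by $(1-\epsilon)\Sigma(L)$. By (b), the error term cannot be removed, even if $\Sigma(L)$ is replaced by an arbitrarily large multiple of $M_+$.
\end{remark}

\end{document}
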